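# On the Size of Fair Models for Biased Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fair classifier must misclassify some examples of a biased dataset. Suppose that the data is labelled by an unfair interpretable model of size $s$. This paper asks how large a fair model must be if it is to make at most $\rho$ times the unavoidable number of errors. For datasets balanced over $m$ protected groups, we show that the worst-case size is $\Theta(s^k)$, and determine the integer $k$ for every $m$ and $\rho$, for decision trees, lists and sets. Trees and lists have the same exponent, which is always odd. For many groups and $\rho=1+\varepsilon$, it grows as $0.116/\varepsilon^2$, whereas for decision sets it grows as $0.408/\varepsilon$. Finally, when non-protected features are proxies of strength $\Gamma>1$, we prove that polynomial size suffices for $\rho=(\Gamma+1)/2$, and that no function of $s$ suffices for any smaller ratio.

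## 1 Introduction

Machine learning (ML) models that decide about people are expected to be accurate, fair and small enough to read. Ignatiev et al. [8] study these requirements for fairness through unawareness (FTU), under which predictions must not depend on protected features. They show that the most accurate fair model takes a majority vote among examples that agree on the non-protected features. They also observe that this model can be unreadable. On the *Compas* dataset, the best fair accuracy of 69.73% takes hundreds of literals, whereas five rules reach 66.32%.

Such growth could come from complicated labels, or from fairness itself. We isolate the second cause by assuming that a small unfair model fits the data perfectly. *How large must a fair model be to come close to the best fair accuracy?*

Earlier work studies the inequity caused by simple models [10], the loss caused by sharing one model between groups [5], and the empirical trade-offs for fair trees [9]. The closest quantitative results concern the exact conversion of a tree ensemble into one tree. Vidal and Schiffer [17] give tight bounds on depth. For $m$ trees with $s$ leaves each, $m$ odd, Komusiewicz et al. [11] show that $s^m$ leaves suffice and that $\Omega(s^{(m+1)/2})$ can be necessary. They conjecture that their lower bound can be improved.

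This paper determines the exact exponent, at every level of accuracy and for three model classes. For trees and lists, the optimal exponent is attained by a majority vote among a few groups. Maximum accuracy is a special case, in which we obtain $\Omega(s^m)$ and so close the gap in the exponent left in [11]. For decision sets, majority voting is far from optimal. Decision lists generalize decision sets, yet they do not share this advantage.

Section 2 fixes the notation. Section 3 reduces the question to a finite game between voting rules. Section 4 solves this game for trees and lists, and Section 5 treats decision sets. Section 6 extends the analysis to proxy features, and Section 7 lists some open questions.

## 2 Preliminaries

**Classification problems.** Features and classes are binary. A point is written $(\mathbf x,\mathbf y)$, where $\mathbf x$ holds the non-protected features and $\mathbf y$ the protected ones. A value of $\mathbf y$ is called a *group*. A dataset $\mathcal T$ is a finite multiset of labelled points, and $\mathrm{err}(\psi)$ is the number of its examples misclassified by a model $\psi$. We say that $\mathcal T$ is *labelled by* $\varphi$ if $\mathrm{err}(\varphi)=0$. We write $[n]=\{1,\dots,n\}$.

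**Logic-based models.** A term is a conjunction of literals. As in [8], a decision set (DS) is a disjunction of terms, and its size is the number of terms. A decision list (DL) [15] is a sequence of rules, each consisting of a term and a class, the last term being empty. It predicts the class of the first satisfied rule, and its size is the number of rules. The size of a decision tree (DT) is its number of leaves. Throughout, $\mathcal K\in\{\mathrm{DT},\mathrm{DL},\mathrm{DS}\}$.

**Fairness.** A model is *fair* if its prediction never depends on $\mathbf y$ [8]. Fixing features does not increase size, so fair models can be assumed to mention only $\mathbf x$. Let $\mathrm{opt}$ be the least number of errors of any fair model on $\mathcal T$. For $\rho\ge1$, a *$\rho$-repair* is a fair model $\psi$ with $\mathrm{err}(\psi)\le\rho\cdot\mathrm{opt}$.

**Definition 1 (Balanced dataset).** *A dataset is balanced over $m\ge2$ groups $\mathbf y_1,\dots,\mathbf y_m$ if no other group occurs, and each $\mathbf x$ occurs the same number $w(\mathbf x)$ of times with every $\mathbf y_j$.*

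Such data arises when an audit submits each application once for every group. The whole feature space is another example. Section 6 relaxes the assumption and shows that it cannot simply be dropped.

The *profile* of $\mathbf x$ under $\varphi$ is $\mathrm{prof}(\mathbf x)=(\varphi(\mathbf x,\mathbf y_j))_{j\in[m]}$. For $\mathbf b\in\{0,1\}^m$, let $\ell(\mathbf b,c)$ count the coordinates different from $c$, and let $\ell^*(\mathbf b)=\min_c\ell(\mathbf b,c)$. On a balanced dataset labelled by $\varphi$, every fair $\psi$ satisfies

$$\mathrm{err}(\psi)=\sum_{\mathbf x}w(\mathbf x)\,\ell(\mathrm{prof}(\mathbf x),\psi(\mathbf x)),\qquad \mathrm{opt}=\sum_{\mathbf x}w(\mathbf x)\,\ell^*(\mathrm{prof}(\mathbf x)).\tag{1}$$

**Definition 2 (Repair size).** *$S_{\mathcal K}(m,\rho,s)$ is the least $N$ such that every dataset balanced over $m$ groups, and labelled by a model in $\mathcal K$ of size at most $s$, has a $\rho$-repair in $\mathcal K$ of size at most $N$.*

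The number of features is unrestricted. In asymptotic statements about $S_{\mathcal K}$, the size $s$ grows while $m$ and $\rho$ are fixed.

*Example 1.* Let three groups be judged on different features, so that $\varphi(\mathbf x,\mathbf y_j)=x_j$ for $\mathbf x\in\{0,1\}^3$. On the dataset of all 24 points, the majority of $x_1,x_2,x_3$ makes $\mathrm{opt}=6$ errors. Treating everyone as a member of the first group gives the smaller model $x_1$. It makes 8 errors, so it is a $4/3$-repair.

## 3 Reducing Models to Voting Rules

### 3.1 Voting Rules

A *voting rule* is a function $g:\{0,1\}^m\to\{0,1\}$. It turns $\varphi$ into the fair model $g\circ\mathrm{prof}$. (Averaging over protected values has been used to debias scores [14].) For $0\le k\le m$, we consider two families of rules.

- $\mathcal C_k$ contains $g$ if $\{0,1\}^m$ can be partitioned into subcubes, each fixing at most $k$ coordinates, with $g$ constant on each.
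- $\mathcal M_k$ contains the constants and the disjunctions of terms with at most $k$ literals, all positive.

Let $\mathcal G_k$ denote $\mathcal C_k$ for trees and lists, and $\mathcal M_k$ for sets.

**Definition 3 (Ratio).** *A random rule $g$ has ratio $\rho$ if $\mathbb E\,\ell(\mathbf b,g(\mathbf b))\le\rho\,\ell^*(\mathbf b)$ for all $\mathbf b$. The least ratios of random rules in $\mathcal C_k$ and in $\mathcal M_k$ are denoted by $\alpha(m,k)$ and $\beta(m,k)$, respectively.*

Both are values of finite linear programs, and are non-increasing in $k$. They equal $\infty$ for $k=0$ and $1$ for $k=m$. If the minority class occupies a fraction $p>0$ of $\mathbf b$, and $g$ outputs it with probability $\chi$, then

$$\frac{\mathbb E\,\ell(\mathbf b,g(\mathbf b))}{\ell^*(\mathbf b)}=1+\frac{1-2p}{p}\,\chi.\tag{2}$$

By (1), some outcome of a random rule of ratio $\rho$ yields a $\rho$-repair. A finite ratio forces the rule to respect unanimous profiles. These repairs therefore preserve every prediction that is existentially fair in the sense of [8], that is, every prediction which $\varphi$ would make for all groups.

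The size of the repair is bounded by the usual product construction [11,17].

**Proposition 1.** Let $\varphi$ have size at most $s$, where $s\ge1$. If $\varphi$ is a tree (a list) and $g$ depends on at most $k$ coordinates, then $g\circ\mathrm{prof}$ has a tree (a list) of size at most $s^k$. If $\varphi$ is a set and $g\in\mathcal M_k$ has $M$ terms, then $g\circ\mathrm{prof}$ has a set of size at most $Ms^k$.

*Proof.* Each $\varphi(\cdot,\mathbf y_j)$ has size at most $s$. For trees, attach each relevant tree to all leaves of the tree built so far. For lists, conjoin one rule from each relevant list in all possible ways, in lexicographic order. The first satisfied conjunction identifies the first satisfied rule of every list, and so determines $g$. For sets, substitute into $g$ and distribute. □

### 3.2 Small Models Behave as Voting Rules

A repair may use the features in any way, so it need not be a function of the profile. The next result shows that, in the worst case, this freedom does not help.

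**Proposition 2.** Fix $\mathcal K$, integers $0\le k<m$, and $\eta\in(0,1)$. There is $\theta>0$ such that, for all large $n$, there are a model $\varphi\in\mathcal K$ of size at most $m(n+1)$ and a map $\xi$ from $\{0,1\}^m$ to non-protected vectors, drawn uniformly from a finite family, with the following properties.

1. $\mathrm{prof}(\xi(\mathbf b))=\mathbf b$ for all $\xi$ and $\mathbf b$.
2. Every fair $\psi\in\mathcal K$ of size $N\le\theta n^{k+1}$ satisfies $\Pr[\psi\circ\xi\notin\mathcal G_k]\le\eta$.

*Proof.* We use protected features $Y_1,\dots,Y_m$, where group $\mathbf y_j$ sets only $Y_j$ to 1, and non-protected features $Z_{jr}$ for $j\in[m]$, $r\in[n]$. Let $\mathbf u$ be uniform in $[n]^m$. For sets and lists, we first assume that $\psi$ has no negative literals, and obtain failure probability at most $\eta/2$. The last step removes this assumption. In each case $\theta\le1$ is taken sufficiently small.

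*Sets.* Let $\varphi=\bigvee_{j,r}(Y_j\wedge Z_{jr})$. The vector $\xi(\mathbf b)$ sets $Z_{ju_j}=b_j$ for each $j$, and all other features to 0. A positive term with more than $k$ literals becomes identically false, except with probability at most $n^{-(k+1)}$. Hence $\psi\circ\xi\in\mathcal M_k$, except with probability at most $\theta$.

*Trees.* We use the grid with parity labels from [11]. For $\mathbf i\in[n+1]^m$, let $\mathbf x(\mathbf i)$ set $Z_{jr}=1$ iff $i_j\le r$. The tree $\varphi$ identifies the group $j$, tests $Z_{j1},Z_{j2},\dots$ until it knows $i_j$, and outputs $i_j\bmod2$. It has $m(n+1)$ leaves.

Let $U=\mathbf u+\{0,1\}^m$, and put $\xi(\mathbf b)=\mathbf x(\mathbf i)$ for the unique $\mathbf i\in U$ with $\mathbf i\equiv\mathbf b\pmod2$. This identifies $U$ with $\{0,1\}^m$ and preserves subcubes.

The grid points reaching a leaf of $\psi$ form a product of intervals. This product meets $U$ in a subcube, if at all. The subcube fixes coordinate $j$ only if exactly one of $u_j,u_j+1$ lies in the $j$th interval, which happens for at most two values of $u_j$. The leaves partition $U$, so $\psi\circ\xi\in\mathcal C_k$ except with probability at most $N2^m(2/n)^{k+1}$.

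*Lists.* Keep the same $\xi$. Let $\varphi$ consist of the rules $(Y_j\wedge Z_{jr},\ r\bmod2)$ in increasing order of $r$, followed by the default class $(n+1)\bmod2$.

Since $\psi$ is positive, its $t$th term holds at $\mathbf x(\mathbf i)$ iff $\mathbf i\le\mathbf a^t$, for some $\mathbf a^t\in([n]\cup\{\infty\})^m$. For $\mathbf i\in\mathbb Z^m$, let $\pi(\mathbf i)$ be the least $t$ with $\mathbf i\le\mathbf a^t$. Then $\pi$ is non-decreasing in every coordinate. Put $L=\lceil m2^{m+3}/\eta\rceil$ and assume $n\ge L$. Writing $\mathbf e_j$ for the unit vectors, call $\mathbf i$ a *$j$-start* if

$$\pi(\mathbf i-\mathbf e_j)\ne\pi(\mathbf i)=\pi(\mathbf i+\mathbf e_j)=\dots=\pi(\mathbf i+L\mathbf e_j).$$

Two $j$-starts on a line in direction $j$ are more than $L$ apart. A given corner of $U$ is therefore a $j$-start with probability at most $2/L$. So $U$ contains a start in some direction with probability at most $\eta/4$.

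Next, let $J_t=\{j:|a^t_j-u_j|\le L\}$. Some $J_t$ has more than $k$ elements with probability at most $N2^m((2L+1)/n)^{k+1}\le\eta/4$.

Suppose that neither event occurs. Take $\mathbf i\in U$ with $\pi(\mathbf i)=t$, and take $j\notin J_t$. Since $a^t_j\ge i_j\ge u_j$, we have $a^t_j\ge u_j+L+1\ge i_j+L$. Thus $\pi\le t$ at $\mathbf i+\mathbf e_j,\dots,\mathbf i+L\mathbf e_j$, and monotonicity gives equality. As $\mathbf i$ is not a $j$-start, also $\pi(\mathbf i-\mathbf e_j)=t$.

It follows that $\pi^{-1}(t)\cap U$ is closed under flipping any coordinate outside $J_t$. It is thus a disjoint union of subcubes fixing only $J_t$, and $\psi$ is constant on it. Hence $\psi\circ\xi\in\mathcal C_k$.

*Negative literals.* The set and the list $\varphi$ above are positive. Replace every non-protected feature $Z$ in them by a conjunction $Z^1\wedge\dots\wedge Z^W$ of new features, where $W=\lceil2n^{k+1}/\eta\rceil$. This leaves their sizes unchanged. For each $Z$, choose one copy uniformly, independently of $\mathbf u$. The new map $\xi$ gives this copy the old value of $Z$, and sets the other copies to 1. Property 1 is preserved.

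A term containing $\neg Z^h$ becomes identically false unless $Z^h$ was chosen. So, except with probability $N/W\le\eta/2$, all terms with a negative literal disappear. What remains is a positive model of size at most $N$ in the old features. It does not depend on $\mathbf u$, so the preceding arguments apply. □

**Proposition 3.** If no random rule in $\mathcal G_k$ has ratio $\rho\ge1$, then $S_{\mathcal K}(m,\rho,s)=\Omega(s^{k+1})$.

*Proof.* The hypothesis implies $k<m$. Apply the minimax theorem to the finite game with payoff $\ell(\mathbf b,g(\mathbf b))-\rho\ell^*(\mathbf b)$. It gives a distribution $\nu$ on profiles and $\delta>0$ such that

$$\mathbb E_\nu\,\ell(\mathbf b,g(\mathbf b))\ \ge\ A:=\rho\,\mathbb E_\nu\,\ell^*(\mathbf b)+\delta\qquad\text{for all }g\in\mathcal G_k.$$

After decreasing $\delta$, we may take $\nu$ rational. Note that $A\le m$.

Use Proposition 2 with $\eta=\delta/(2m)$ and $n=\lfloor s/m\rfloor-1$. For every $\xi$ and $\mathbf b$, include $\xi(\mathbf b)$ with all $m$ groups, with multiplicity proportional to $\nu(\mathbf b)$ and labels given by $\varphi$. After a common normalization, (1) gives $\mathrm{opt}=\mathbb E_\nu\ell^*(\mathbf b)$, while every fair $\psi\in\mathcal K$ of size at most $\theta n^{k+1}$ has

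$$\mathrm{err}(\psi)=\mathbb E_\xi\mathbb E_\nu\,\ell(\mathbf b,\psi(\xi(\mathbf b)))\ge(1-\eta)A\ge A-\delta/2>\rho\cdot\mathrm{opt}.\qquad\square$$

## 4 Fair Decision Trees and Lists

### 4.1 A Fixed Number of Groups

Draw $k$ of $m$ items without replacement, where $a$ items are marked. Let $X$ count the marked items drawn, and put $\chi(m,a,k)=\Pr[X>k/2]+\frac12\Pr[X=k/2]$.

**Proposition 4.** For $1\le k\le m$,

$$\alpha(m,k)=1+\max_{1\le a\le m/2}\ \frac{m-2a}{a}\,\chi(m,a,k).\tag{3}$$

This ratio is attained by the majority of $k$ distinct random coordinates, with ties broken by a fair coin.

*Proof.* By (2), that rule has the stated ratio.

Conversely, take $g\in\mathcal C_k$, and refine its partition until every cell fixes exactly $k$ coordinates. Let $c_h$ count the cells fixing $h$ ones. Measuring the cells with independent bits of bias $p$ gives $\sum_hc_hp^h(1-p)^{k-h}=1$ for all $p$. These $k+1$ polynomials are linearly independent, so $c_h=\binom kh$.

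Fix $1\le a<m/2$. Choose a weight from $\{a,m-a\}$ by a fair coin, and then a uniform profile of that weight. A cell with $h$ ones has probability $P(h)=\binom{m-k}{a-h}/\binom ma$ under the first weight, and $P(k-h)$ under the second. Thus $g$ outputs the minority class with probability at least

$$\frac12\sum_h\binom kh\min\{P(h),P(k-h)\}.$$

For $h<k/2$ we have $P(h)\ge P(k-h)$, because $a-k+h<a-h$ and these two numbers sum to less than $m-k$. The displayed expression therefore equals $\chi(m,a,k)$. By averaging, every random rule in $\mathcal C_k$ outputs the minority class with at least this probability on some profile of weight $a$ or $m-a$. Now apply (2). □

**Proposition 5.** For $\mathcal K\in\{\mathrm{DT},\mathrm{DL}\}$, $m\ge2$ and $\rho\ge1$,

$$S_{\mathcal K}(m,\rho,s)=\Theta(s^k),$$

where $k$ is the least positive integer for which (3) is at most $\rho$. This integer is odd.

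*Proof.* The upper bound follows from Propositions 1 and 4. The lower bound is Proposition 3 applied to $k-1$. For even $k$, majority with a random tie-break is the same as discarding one random vote and taking the majority of the rest. Hence $\alpha(m,k)=\alpha(m,k-1)$, and the least $k$ is odd. □

| Groups | Size $s$ | Size $s^3$ | Size $s^5$ |
|---|---|---|---|
| 3 | 4/3 | 1 | 1 |
| 5 | 8/5 | 23/20 | 1 |
| 7 | 12/7 | 17/14 | 23/21 |
| unbounded | 2 | ≈ 1.316 | ≈ 1.218 |

Table 1: Best ratios that can be guaranteed for trees and lists

*Remark 1.* Treating everyone as a member of one well-chosen group gives ratio $\alpha(m,1)=2-2/m$. Any better guarantee requires cubic size.

*Remark 2.* For odd $m$ and $\rho=1$, formula (3) gives $k=m$. A 1-repair is then exactly a model that agrees on the data with the majority of the $m$ trees $\varphi(\cdot,\mathbf y_j)$. So the upper bound $s^m$ of [11] is tight up to a factor depending only on $m$.

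### 4.2 Many Groups

Let $\kappa_{\mathcal K}(\varepsilon)$ be the supremum over $m$ of the exponent of $s$ in $S_{\mathcal K}(m,1+\varepsilon,s)$. Let $\gamma=\max_{r>0}2r(1-\Phi(r))\approx0.340$, where $\Phi$ is the standard normal distribution function.

**Proposition 6.** As $\varepsilon\to0$, $\kappa_{\mathrm{DT}}(\varepsilon)=\kappa_{\mathrm{DL}}(\varepsilon)=(\gamma^2+o(1))/\varepsilon^2$.

*Proof.* For odd $k$ we have

$$\sup_m\alpha(m,k)=1+\sup_{0<p\le1/2}\frac{1-2p}{p}\Pr[\mathrm{Bin}(k,p)>k/2].\tag{4}$$

Indeed, sampling coordinates with replacement gives the upper bound, and letting $m\to\infty$ with $a/m\to p$ in (3) gives the lower bound.

The right-hand side is the classical worst-case ratio between the $k$-nearest-neighbour error and the Bayes error, and equals $1+(\gamma+o(1))/\sqrt k$ [3,4]. To recall why, put $1-2p=r/\sqrt k$ and multiply the maximized expression by $\sqrt k$. It tends to $2r(1-\Phi(r))$ uniformly for bounded $r$. It is at most $4re^{-r^2/2}$ for $p\ge1/4$, and at most $4\sqrt k\,(3/4)^{k/2-1}$ for $p<1/4$, by Chernoff bounds.

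By Proposition 5, the exponent sought is the least odd $k$ for which (4) is at most $1+\varepsilon$. □

## 5 Fair Decision Sets

### 5.1 A Fixed Number of Groups

**Proposition 7.** For $m\ge2$ and $\rho\ge1$, $S_{\mathrm{DS}}(m,\rho,s)=\Theta(s^k)$, where $k$ is the least positive integer with $\beta(m,k)\le\rho$. For $\rho=1$, this is $k=\lceil m/2\rceil$.

*Proof.* A rule in $\mathcal M_k$ has at most $2^m$ terms, so Propositions 1 and 3 give the first claim. A rule of ratio 1 accepts the all-one profile and no profile of weight below $m/2$. Its terms therefore have at least $\lceil m/2\rceil$ literals. The disjunction of all positive terms of that length has ratio 1. □

### 5.2 Many Groups

The majority of $2k-1$ votes belongs to $\mathcal M_k$, so sets need only about half the exponent of trees. A much larger saving comes from a disjunction of unanimous committees, the *tribes* rule of [1]. Random formulas of this kind were used in [13] to approximate majority. The resulting quadratic gap reflects the known bounds on average sensitivity for monotone trees [12] and for formulas of bounded width [2].

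To find the exact constant, we bound how fast the acceptance probability of a rule in $\mathcal M_k$ can rise. At $p=1/2$ this was determined asymptotically by Scheder and Tan [16]. Friedgut, Kahn and Shikhelman [6] show that the acceptance probability divided by $p^k$ is non-increasing. We need a logarithmic bound valid over a range of $p$. Its proof follows relative entropy under random thinning, a technique familiar from Poisson approximation [7].

**Proposition 8.** Let $g\in\mathcal M_k$ differ from the constant 1. Let $\Lambda(p)=-\ln\Pr[g(\mathbf b)=0]$, where the bits of $\mathbf b$ are independent with mean $p$. Then $(1-p)\Lambda(p)/p^k$ is non-increasing on $(0,1)$.

*Proof.* Identify profiles with subsets of $[m]$, write $S+v$ for $S\cup\{v\}$, and let $P_q$ be the product distribution of bias $q$. The family $I=g^{-1}(0)$ is closed under taking subsets. For $S\in I$, call $v$ *blocked* if $S+v\notin I$, and let $\mathrm{bl}(S)$ count the blocked elements.

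Fix $p$, and let $\mu_p$ be $P_p$ conditioned on $I$. For $0<q<p$, obtain $\mu_q$ by keeping each element of a $\mu_p$-random set independently with probability $q/p$. Its support is $I$. The same operation turns $P_p$ into $P_q$. For $\nu_q\in\{\mu_q,P_q\}$, differentiation in $q$ gives $q\nu_q'(S)=|S|\nu_q(S)-\sum_{v\notin S}\nu_q(S+v)$. Hence, for every function $F$,

$$q\sum_SF(S)\nu_q'(S)=\sum_S\sum_{v\notin S}\nu_q(S+v)\,\bigl(F(S+v)-F(S)\bigr).\tag{5}$$

Taking $\nu_q=P_q$ and $F$ the indicator of $I$ yields $\Lambda'(p)=\mathbb E_{\mu_p}[\mathrm{bl}]/(1-p)$.

Put $f=\mu_q/P_q$ and $D(q)=\sum_{S\in I}\mu_q(S)\ln f(S)$. This is a relative entropy, so $D(q)\ge0$, and $D(p)=\Lambda(p)$. Moreover $D'=\sum_{S\in I}(\mu_q'\ln f-P_q'f)$. Applying (5) to both parts, with $0\ln0=0$, we obtain

$$qD'(q)=\sum_{S\in I}\sum_{v\notin S}P_q(S+v)\left[f(S+v)\ln\frac{f(S+v)}{f(S)}-f(S+v)+f(S)\right].$$

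Every bracket is non-negative, and it equals $f(S)$ when $v$ is blocked. Since $P_q(S+v)f(S)=\mu_q(S)\,q/(1-q)$, we get $D'(q)\ge\mathbb E_{\mu_q}[\mathrm{bl}]/(1-q)$.

An element is blocked because the other elements of some term, at most $k-1$ in number, are present. It therefore stays blocked after thinning with probability at least $(q/p)^{k-1}$. Consequently,

$$\Lambda(p)\ \ge\ \mathbb E_{\mu_p}[\mathrm{bl}]\int_0^p\frac{(q/p)^{k-1}}{1-q}\,dq\ \ge\ (1-p)\Lambda'(p)\,\frac{p/k}{1-pk/(k+1)}.$$

The last step is Jensen's inequality for the density $k\tau^{k-1}$ on $[0,1]$, with $\tau=q/p$. Rearranging gives $\Lambda'(p)\le\bigl(\frac kp+\frac1{1-p}\bigr)\Lambda(p)$, which is the claim. □

For $\lambda>0$, define

$$A_+(\lambda)=\max_{t>0}\,2t\exp(-\lambda e^t),\qquad A_-(\lambda)=\max_{t>0}\,2t\bigl(1-\exp(-\lambda e^{-t})\bigr).$$

Both functions are continuous. The first decreases from $\infty$ to 0, and the second increases from 0 to $\infty$. From now on, $\lambda$ is the point where they meet and $\zeta$ is their common value. Numerically, $\lambda\approx0.616$ and $\zeta\approx0.408$.

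**Proposition 9.** As $k\to\infty$, $\sup_m\beta(m,k)=1+(\zeta+o(1))/k$. Consequently, $\kappa_{\mathrm{DS}}(\varepsilon)=(\zeta+o(1))/\varepsilon$ as $\varepsilon\to0$.

*Proof. Upper bound.* Take $M=\lceil\lambda2^k\rceil$ independent terms, each made of $k$ coordinates sampled with replacement. A profile with a fraction $p$ of ones is rejected with probability $(1-p^k)^M$. Unanimous profiles are thus respected.

For $0<p<1$, let $1+\Delta$ be the value of (2) on this profile, and write $2p=e^{\pm t/k}$ with $t\ge0$. Uniformly for bounded $t$, the quantity $k\Delta$ tends to $2t\exp(-\lambda e^t)$ when $p\ge1/2$, and to $2t(1-\exp(-\lambda e^{-t}))$ when $p\le1/2$. Both limits are at most $\zeta$. Large $t$ is negligible, because for $k\ge2$

$$k\Delta\le\begin{cases}2(\lambda+1)\,t\,e^{-t/2}&\text{if }p\le1/2,\\ 6t\exp(-\lambda e^t)&\text{if }1/2<p\le3/4,\\ k^2\exp\bigl(-(M-1)(3/4)^k\bigr)&\text{if }p>3/4.\end{cases}$$

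These bounds use, respectively, $1-(1-p^k)^M\le Mp^k$, $(1-p^k)^M\le e^{-Mp^k}$ and $1-p^k\le k(1-p)$.

*Lower bound.* Suppose that $\sup_m\beta(m,k)\le1+\zeta'/k$ for some $\zeta'<\zeta$ and infinitely many $k$. For these $k$, let $m=k^4$ and take a random $g\in\mathcal M_k$ with this ratio. Draw $\mathbf b$ from $P_p$, and let $\chi(p)$ be the probability that $g$ outputs the less likely bit value.

We have $\mathbb E\,\ell^*(\mathbf b)\le m\min(p,1-p)$, and the weight of $\mathbf b$ differs from $pm$ by at most $\sqrt m/2$ on average. Averaging the inequality of Definition 3 therefore gives

$$|1-2p|\,\chi(p)\le\frac{\zeta'}{2k}+\frac1{2k^2}.$$

Let $t_\pm$ attain $A_\pm(\lambda)$, and put $2p_+=e^{t_+/k}$ and $2p_-=e^{-t_-/k}$. Then $2t_\pm\chi(p_\pm)\le\zeta'+o(1)$. If $R(p)$ denotes the rejection probability, over both $g$ and $\mathbf b$, it follows that

$$\limsup R(p_+)<\exp(-\lambda e^{t_+}),\qquad\liminf R(p_-)>\exp(-\lambda e^{-t_-}).\tag{6}$$

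On the other hand, Proposition 8 and Jensen's inequality over $g$ give $R(p_+)\ge R(p_-)^\omega$, where

$$\omega=\left(\frac{p_+}{p_-}\right)^k\frac{1-p_-}{1-p_+}\ge1.$$

Since $\omega\to e^{t_++t_-}$, this contradicts (6). The claim about $\kappa_{\mathrm{DS}}$ follows from Proposition 7. □

*Remark 3.* A tree with $s$ leaves is a decision set of size at most $s$. It can therefore be repaired with exponent about $0.408/\varepsilon$ if a decision set is acceptable as output. Insisting on a tree raises the worst-case exponent to about $0.116/\varepsilon^2$.

## 6 Datasets with Proxy Features

In observed data, groups have different sizes and the non-protected features carry information about the group. The following definition allows for both.

**Definition 4 (Proxy strength).** *A dataset has proxy strength at most $\Gamma\ge1$ if there are weights $w(\mathbf x)\ge0$ and a distribution $Q$ on groups such that each point $(\mathbf x,\mathbf y)$ occurs between $w(\mathbf x)Q(\mathbf y)$ and $\Gamma w(\mathbf x)Q(\mathbf y)$ times.*

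For $\Gamma=1$, the upper bounds of Propositions 6 and 9 hold unchanged, with groups sampled from $Q$. For $\Gamma>1$ there is a sharp threshold.

**Proposition 10.** Let $\Gamma>1$ and $\sigma=2\Gamma/(\Gamma-1)$.

1. Every dataset of proxy strength at most $\Gamma$, labelled by a model in $\mathcal K$ of size $s\ge1$, has a $\frac{\Gamma+1}2$-repair in $\mathcal K$ of size at most $(2s)^{2\sigma^2+1}$, whatever the number of groups.
2. If $1\le\rho<\frac{\Gamma+1}2$, there are arbitrarily large such datasets $\mathcal T$, with two groups and $s\le2$, whose $\rho$-repairs in $\mathcal K$ all have size $\Omega(|\mathcal T|/\log|\mathcal T|)$.

*Proof. Part 1.* For odd $k$, let $H_k(z)=2\Pr[\mathrm{Bin}(k,\frac{1+z}2)>k/2]-1$. This is an odd function, with $H_k(1)=1$ and

$$H_k'(z)=\sigma_k(1-z^2)^{(k-1)/2},\qquad\sigma_1=1,\qquad\sigma_{k+2}=\tfrac{k+2}{k+1}\,\sigma_k.$$

Induction gives $\sigma_k^2\ge(k+1)/2$. Let $k$ be the largest odd integer with $\sigma_k\le\sigma$, so that $k+2\le2\sigma^2+1$. Let $H$ be the convex combination of $H_k$ and $H_{k+2}$ with $H'(0)=\sigma$. With the corresponding probabilities, sample $k$ or $k+2$ groups independently from $Q$, and take the majority of their models. Proposition 1 gives the size bound.

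We claim that

$$H_*(z):=\frac{\sigma z}{1+(\sigma-1)z}\ \le\ H(z)\ \le\ \sigma z\qquad(0\le z\le1).\tag{7}$$

The upper bound holds because $H'\le\sigma$. For the lower bound, there is $\tau\in[0,1]$ such that

$$H'(z)/H_*'(z)=(1-z^2)^{(k-1)/2}\,(1-\tau z^2)\,(1+(\sigma-1)z)^2.$$

This function is log-concave on $[0,1)$ and equals 1 at 0. The set where it is at least 1 is therefore an interval containing 0. So $H-H_*$ is first non-decreasing and then non-increasing. It vanishes at 0 and 1, which proves (7).

It follows that

$$(1+H(z))\,(1-(\sigma-1)z)\le1+z\qquad(-1\le z\le1).\tag{8}$$

For $z\ge0$, either the second factor is negative or the upper bound in (7) applies. For $z<0$, apply the lower bound in (7) to $-z$.

Now fix $\mathbf x$, and let $n_c\le n_{1-c}$ be the numbers of its examples in the two classes. Let $(1+z)/2$ be the $Q$-probability that $\varphi(\mathbf x,\mathbf y)=c$. The expected number of errors at $\mathbf x$ is $n_c+(n_{1-c}-n_c)(1+H(z))/2$. If $z=-1$, this equals $n_c$. Otherwise Definition 4 gives

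$$n_{1-c}-n_c\le\left(\Gamma\,\frac{1-z}{1+z}-1\right)n_c=(\Gamma-1)\,\frac{1-(\sigma-1)z}{1+z}\,n_c.$$

By (8), the expectation is at most $n_c(\Gamma+1)/2$. Summing over $\mathbf x$ shows that some outcome is the required repair.

*Part 2.* Choose positive integers $a,b$ with $2\rho-1<a/b\le\Gamma$. Use one protected feature $y$, and let $\varphi(\mathbf x,y)=y$. For a uniformly random $f:\{0,1\}^n\to\{0,1\}$, include each $(\mathbf x,f(\mathbf x))$ exactly $a$ times and each $(\mathbf x,1-f(\mathbf x))$ exactly $b$ times. The proxy strength is at most $\Gamma$, and $\mathrm{opt}=b2^n$.

The error count of a fixed fair model is a sum of $2^n$ independent variables, uniform on $\{a,b\}$, whose mean exceeds $\rho b$. By Hoeffding's inequality, the model is a $\rho$-repair with probability $\exp(-\Omega(2^n))$. Models of size at most $N$ compute only $2^{O(nN)}$ functions. Hence, for some $f$, every $\rho$-repair has size $\Omega(2^n/n)$. □

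## 7 Conclusions and Research Directions

We determined the worst-case growth of an interpretable model when FTU is imposed at a given level of accuracy. On balanced data the growth is polynomial, with an integer exponent given by a finite game. With proxy features, the best ratio compatible with any bound in terms of the original size is exactly $(\Gamma+1)/2$.

Several questions remain. We obtained a closed form for $\alpha(m,k)$, but only a linear program and asymptotics for $\beta(m,k)$. Our lower bounds for lists and sets count rules and use long terms, so the exponents may differ when literals are counted. It would also be useful to treat more than two classes, and the non-overlapping decision sets used in the experiments of [8].
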